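# Weight-Clipped Wasserstein GAN Performs Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a linear generator, Gaussian data and an ideal Lipschitz discriminator, Wasserstein GAN (WGAN) returns the principal components of the data. We ask what it returns with the discriminator of the original algorithm, a ReLU network with clipped weights. The answer is a different classical method: factor analysis. Suppose the data consist of $r$ factors plus independent noise of unequal variances. For every depth and width, every optimal generator spans the factor loadings up to an $\ell_1$ error that does not depend on the dimension $d$. For random loadings we find the error up to logarithms. It can be smaller than that of Principal Component Analysis (PCA) by a factor of nearly $d$. For an arbitrary covariance, we tie the optimal loss to the factor-analysis residual by extending the $\pi/2$ theorem of Grothendieck and Nesterov to sections of the cube. In contrast, Euclidean weight constraints make PCA optimal for every architecture and loss.

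## I. Introduction

Gaussian data with a low-rank linear generator form a standard test for Generative Adversarial Networks (GANs). Cho and Suh [1] showed that PCA minimizes the first-order Wasserstein distance in this setting. They also trained WGAN with weight clipping (WGAN-WC) [2] and saw a small gap to PCA, which they attributed to finite samples and limited network size.

However, enlarging a clipped network does not remove the clipping. This raises a question that, to our knowledge, has not been asked: *which subspace does WGAN-WC learn with unlimited data and an arbitrarily large network?*

We first show that limited capacity is not in itself an obstacle to PCA. If the first layer is constrained in a Euclidean norm, PCA is optimal for every network and loss, including the vanilla GAN loss (Theorem 1).

Our main finding is that entrywise clipping changes the answer. Let the covariance be $LL^T+\Psi$, with $L$ of rank $r$ and $\Psi$ diagonal. PCA is pulled toward the noisy coordinates. WGAN-WC recovers the range of $L$, although neither player contains a noise model (Theorems 2 and 3). The reason is that the best clipped neurons have nearly all their weights at the clipping level. For a sign vector $w$, the noise contributes $w^T\Psi w=\operatorname{tr}\Psi$, whichever $w$ is chosen. The generator therefore gains almost nothing by fitting noise.

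The connection persists without a factor model. For every covariance, the squared optimal loss is at most the residual of $r$-factor analysis, and at least almost $2/\pi$ times the residual with $O(r)$ factors (Theorem 4).

**Related work:** Known solutions of this benchmark keep the principal directions. The quadratic Wasserstein loss gives PCA [3], and its entropic version gives soft-thresholded PCA [4]. Two-layer discriminators with weight decay are studied in [5], and non-Gaussian data in [6]. Clipping is known to favor simple discriminators [7], [8]. The quantity computed by the competing gradient-penalty method was identified in [9]. We know of no earlier description of the generator that clipping selects. Methods designed to separate $LL^T$ from $\Psi$ include [10], [11].

At $r=0$, Theorem 4 corresponds to the $\pi/2$ theorem [12], [13]. The extensions of Grothendieck's theorem by Kisliakov and Pisier [14, Ch. 6] allow linear constraints, but their constants depend on the constraints. Ours is universal, at the price of a rank-$O(r)$ correction.

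We borrow four techniques: path expansions of networks [15], a vertex argument from the theory of widths [16], the second-moment method for number partitioning [17], and Lewis's determinant maximization [18].

## II. GAN Architecture

The data are $Y\sim\mathcal N(0,K)$ in $\mathbb R^d$. A generator is a matrix $G\in\mathbb R^{d\times r}$, $1\le r<d$, applied to $X\sim\mathcal N(0,I_r)$. As in [1], we work in the population limit. Write $K=\sum_i\sigma_i^2v_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_d$. An $r$-PCA solution is a generator with $GG^T=K_r:=\sum_{i\le r}\sigma_i^2v_iv_i^T$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

A clipped discriminator is a fully connected ReLU network $D$ with a linear output, $m\ge1$ hidden layers of widths $n_1,\dots,n_m$, and all weights in $[-c,c]$. Its biases may be clipped or free. With $\kappa=c^{m+1}n_1\cdots n_m$, the normalized WGAN-WC loss is

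$$\mathcal W(G)=\frac{\sqrt{2\pi}}{\kappa}\,\sup_D\ \big(\mathbb E D(Y)-\mathbb E D(GX)\big).$$

A generator is *optimal* if it minimizes $\mathcal W$. One exists, since $\mathcal W$ is Lipschitz and, by Lemma 1 below, coercive.

Let $Q=[-1,1]^d$ and $Q_G=\{w\in Q:G^Tw=0\}$. Linear programming duality gives

$$\min_u\|z-Gu\|_1=\max_{w\in Q_G}w^Tz\qquad(z\in\mathbb R^d).\tag{1}$$

## III. GANs with Euclidean Constraints

In this section only, discriminators have the form $D(y)=f(Wy+b)$. Here $f$ ranges over any class and $b$ is free. The matrix $W$ ranges over a set that is stable under $W\mapsto WM$ whenever $\|M\|\le1$. Bounds on the spectral norm, the Frobenius norm or the Euclidean row norms all qualify. Let

$$J(G,D)=\mathbb E\,\phi_1(D(Y))+\mathbb E\,\phi_2(D(GX)),$$

where each $\phi_i\circ f$ is continuous with polynomial growth. This covers the Wasserstein, least-squares and vanilla losses on ReLU networks.

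**Theorem 1.** *Every $r$-PCA solution $G^*$ minimizes $\sup_DJ(G,D)$.*

*Proof.* Given $G$, compress $K$ to a $(d-r)$-dimensional subspace orthogonal to the range of $G$. Let $(\mu_i,u_i)$ be the eigenpairs of the compression, in decreasing order. Cauchy interlacing gives $\mu_i\ge\sigma_{r+i}^2$. Hence, with $0/0=0$, the matrix

$$M=\sum_i\frac{\sigma_{r+i}}{\sqrt{\mu_i}}\,v_{r+i}u_i^T$$

satisfies $\|M\|\le1$, $MG=0$ and $MKM^T=K-K_r$.

Take an independent $Z\sim\mathcal N(0,K_r)$. Then $MY+Z$ has the law of $Y$, and $MGX+Z$ has the law of $G^*X$. Each $D_z(y)=D(My+z)$ is admissible, so

$$J(G^*,D)=\mathbb E_Z\,J(G,D_Z)\le\sup_{D'}J(G,D').\qquad\blacksquare$$

The cube is not stable under contractions, so this argument does not apply to clipping.

## IV. Weight-Clipped WGAN

Consider the factor model

$$K=LL^T+\Psi,\qquad L\in\mathbb R^{d\times r},\qquad\Psi=\operatorname{diag}(\psi_1,\dots,\psi_d)\succeq0.\tag{2}$$

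Let $\psi^{[r]}$ be the sum of the $r$ largest $\psi_i$. We measure how well $G$ spans the loadings by

$$\mathsf{err}(G)=\max_{\|x\|=1}\ \min_u\|Lx-Gu\|_1.$$

This $\ell_1$ error also bounds the Euclidean error.

**Theorem 2.** *Under (2), for every depth, widths and clipping level, every optimal generator satisfies*

$$\mathsf{err}(G)\le\sqrt{\psi^{[r]}}.$$

*Moreover, $\operatorname{tr}\Psi-\psi^{[r]}\le\min_G\mathcal W(G)^2\le\mathcal W(L)^2\le\operatorname{tr}\Psi$.*

*Proof.* We proceed in two steps:

- (a) We bound the loss of any clipped network by quadratic programs over the cube.
- (b) We evaluate the lower bound at a vertex of $Q_G$.

Step (a) is the following lemma, proved in Section IV-A.

**Lemma 1.** *For every $K$ and $G$,*

$$\mathcal W(G)\ge\max_{w\in Q}\Big|\sqrt{w^TKw}-\|G^Tw\|\Big|,\tag{3}$$

*with equality if $m=1$. If $GG^T\preceq K$, then*

$$\mathcal W(G)^2\le\max_{w\in Q}w^T(K-GG^T)w.\tag{4}$$

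By (4), $\mathcal W(L)^2\le\operatorname{tr}\Psi$. By (3), for every $G$ and every $w\in Q_G$,

$$\mathcal W(G)^2\ge\operatorname{tr}\Psi+\|L^Tw\|^2-\sum_i\psi_i(1-w_i^2).\tag{5}$$

For step (b), identity (1) gives $\mathsf{err}(G)=\max_{w\in Q_G}\|L^Tw\|$. By convexity, the maximum is attained at a vertex $w$ of $Q_G$.

A vertex has at most $r$ coordinates in $(-1,1)$. Otherwise some nonzero $h\in\ker G^T$ would be supported on those coordinates, and $w\pm th$ would lie in $Q_G$ for small $t$. So (5) gives

$$\mathsf{err}(G)^2\le\psi^{[r]}+\mathcal W(G)^2-\operatorname{tr}\Psi\qquad\text{for every }G.\tag{6}$$

Both claims follow. $\blacksquare$

*Remark 1 (the bound is attained).* Let $K=I_{2r}$. Applying (6) with $L=0$ gives $\min\mathcal W^2\ge r$, so by (4) the generator $G=[0;I_r]$ is optimal. Now decompose the same $K$ with $L=[I_r;0]$. Then $\mathsf{err}(G)^2=r=\psi^{[r]}$.

*Remark 2 (PCA violates the bound).* Let $r=1$ and let $L$ have no zero entry. Put $\psi_i=1$ on one half $H_1$ of the coordinates and $\psi_i=\frac12$ on the other half $H_2$.

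The top eigenvalue $\mu$ of $K$ lies in $(1,1+\|L\|^2)$. Its eigenvector has entries proportional to $L_i/(\mu-\psi_i)$. It is therefore a multiple of $(L_{H_1},qL_{H_2})$, where $q=(\mu-1)/(\mu-\frac12)$. Since $|1-t|+|1-tq|\ge1-q$ for all $t$,

$$\mathsf{err}(\text{PCA})>\frac{\min(\|L_{H_1}\|_1,\|L_{H_2}\|_1)}{1+2\|L\|^2}.\tag{7}$$

For $L_i=1/\sqrt{2d}$, the right side is $\sqrt{d/32}$. Every optimal generator has error at most $1$. Thus already at $d=32$, the dimension used in [1], there is a covariance for which no clipped network makes PCA optimal.

### A. Proof of Lemma 1

Fix $w\in Q$. Give every first-layer neuron the weights $cw$. Set the other hidden weights to $c$, all output weights to $c$ or all to $-c$, and the biases to zero. Then $D(y)=\pm\kappa(w^Ty)_+$. For a standard normal $\xi$ and $\sigma\ge0$ we have $\mathbb E(\sigma\xi)_+=\sigma/\sqrt{2\pi}$, and (3) follows.

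If $m=1$, the objective is a sum over neurons. For every bias $b$, the derivative of $\sigma\mapsto\mathbb E(\sigma\xi+b)_+$ is the standard normal density at $b/\sigma$. This lies in $[0,1/\sqrt{2\pi}]$, which gives equality in (3).

For (4), note that $a_+-a'_+=s(a-a')$ for some $s\in[0,1]$. Applying this at every neuron gives

$$D(y)-D(y')=\sum_p\alpha_p\,s_p(y,y')\,w_p^T(y-y').$$

The sum runs over the $n_1\cdots n_m$ paths through the hidden layers. The vectors $w_p\in Q$ and the scalars $|\alpha_p|\le c^{m+1}$ do not depend on $y,y'$, and $s_p\in[0,1]$.

Realize $Y=GX+Z$ with an independent $Z\sim\mathcal N(0,K-GG^T)$. Because $\mathbb EZ=0$, we may subtract $\frac12$ from each $s_p$:

$$\mathbb E\big[D(Y)-D(GX)\big]=\sum_p\alpha_p\,\mathbb E\big[(s_p-\tfrac12)\,w_p^TZ\big]\le\frac\kappa2\max_{w\in Q}\mathbb E|w^TZ|.$$

Since $\mathbb E|\xi|=\sqrt{2/\pi}$, this is (4). $\blacksquare$

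## V. Generic Loadings

The error in Theorem 2 comes from the $r$ weights that may fail to reach the clipping level. For generic loadings, the discriminator can nearly saturate these as well. In this section $r$ is fixed, and $C,C',c_0$ denote positive constants depending only on $r$.

**Theorem 3.** *Let $L=\beta A$ in (2), where $A$ has i.i.d. $\mathcal N(0,1)$ entries. With probability tending to one as $d\to\infty$, the following hold for all $0<\beta\le d$ and all diagonal $0\preceq\Psi\preceq I$.*

*(i) For every clipped architecture, every optimal generator satisfies*

$$\mathsf{err}(G)\le\frac{C\log^3d}{\beta d}.$$

*(ii) If $r=m=1$, $\Psi\succeq\frac12I$ and $\beta\ge d^{-1/2}$, then every optimal generator satisfies*

$$\mathsf{err}(G)\ge\frac{c_0}{\beta d\log^4d}.$$

For comparison, take the noise of Remark 2 and $\beta\ge d^{-1/2}$. By (7), the error of PCA is at least of order $1/\beta$. This exceeds (i) by a factor of order $d/\log^3d$.

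The two methods can even give asymptotically orthogonal answers. Take $r=1$, $\beta^2d=\frac14$ and $\Psi=\operatorname{diag}(1,\frac12,\dots,\frac12)$. The principal component approaches the first coordinate axis. By (i), the angle between an optimal $G$ and $L$ tends to zero.

*Proof.* Both parts rest on the following lemma, proved in Section V-A.

**Lemma 2.** *With probability tending to one, the following holds for all $\beta$ with $\beta d\ge\log^3d$ and all $G$ with $e:=\mathsf{err}(G)\le\sqrt r$. There is $w\in Q_G$ such that*

$$\|L^Tw\|\ge\frac e2,\qquad\sum_i(1-w_i^2)\le C\zeta,\qquad\text{where }\ \zeta=\frac{e\log^3d}{\beta d}+d^{-5}.$$

Let $G$ be optimal and put $\tau=\operatorname{tr}\Psi$. Theorem 2 gives $e\le\sqrt r$, which proves (i) when $\beta d<\log^3d$. Otherwise, (5) and Lemma 2 give

$$\tau\ge\mathcal W(G)^2\ge\tau+e^2/4-C\zeta.\tag{8}$$

So $e\le C'\big(\log^3d/(\beta d)+d^{-5/2}\big)$. Since $\beta d\le d^2$, this proves (i).

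For (ii), we construct a generator to which no sign vector is orthogonal. We may assume $\max_i|A_i|\le2\sqrt{\log d}$. Put $\delta=1/(60\beta d^2\sqrt{\log d})$. Round each entry of $L$ up or down to obtain $G'\in\delta\mathbb Z^d$ with $\sum_iG'_i/\delta$ odd. Then

- $\|G'-L\|_1\le d\delta$ and $\|G'\|_\infty\le3\beta\sqrt{\log d}$;
- $|s^TG'|\ge\delta$ for every sign vector $s$, by parity.

Let $w\in Q$ and $y=|w^TG'|$, so that $|w^TL|\le y+d\delta$.

If $y\le\delta/2$, comparing $w$ with its nearest sign vector gives $\sum_i(1-|w_i|)\ge\delta/(2\|G'\|_\infty)$. Hence

$$w^TKw\le\tau-\frac{\delta}{4\|G'\|_\infty}+4d^2\delta^2\le\tau-d^2\delta^2.$$

If $y\ge\delta/2$, we use that $\sqrt{\tau+(y+d\delta)^2}-y$ decreases in $y$, and that $6d^2\delta\le\sqrt{d/2}\le\sqrt\tau$. These give

$$\sqrt{w^TKw}-y\le\sqrt{\tau+4d^2\delta^2}-\delta/2\le\sqrt{\tau-d^2\delta^2}.$$

In both cases $y-\sqrt{w^TKw}\le d\delta=o(1)$. Equality in (3) therefore yields $\mathcal W(G')^2\le\tau-d^2\delta^2$. Together with (8), this forces $C\zeta\ge d^2\delta^2$. As $d^{-5}=o(d^2\delta^2)$, part (ii) follows. $\blacksquare$

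### A. Proof of Lemma 2

Let $a_i\in\mathbb R^r$ be the rows of $A$, and put $\eta=1/(256r)$. Choose $\rho\ge1$ with $\mathbb E\big[\|a_1\|\mathbf 1\{\|a_1\|>\rho\}\big]<\eta$. By the uniform law of large numbers, with probability tending to one,

$$\sum_i|a_i^Tx|\ge\frac d2\ \text{ for all unit }x,\qquad\sum_{i:\,\|a_i\|>\rho}\|a_i\|\le\eta d.\tag{9}$$

*Blocks with prescribed sums.* Call a vector a *target* if it equals $4r\rho\,2^{-j}$ times a standard basis vector of $\mathbb R^r$, with $1\le j\le\lceil6\log_2d\rceil$. There are $O(\log d)$ targets.

By Hoeffding's inequality, for some $n=O(\log d)$ there are $d^{7r}$ vectors in $\{\pm1\}^n$ whose pairwise inner products are at most $n/2$ in absolute value. Fix a block of $n$ indices and a target $t$.

For each of these sign vectors $s$, the sum $\sum_is_ia_i$ over the block is $\mathcal N(0,nI_r)$. It lies within $d^{-6}$ of $t$ with probability $p\asymp n^{-r/2}d^{-6r}$. Two such sums have joint density at most $Cn^{-r}$, so both do so with probability at most $C'p^2$. Since $d^{7r}p\ge1$, the second-moment inequality shows that some $s$ succeeds with probability at least $c_0$.

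Split the indices into $\lfloor d/n\rfloor$ disjoint blocks and share them evenly among the targets. By the Chernoff bound, with probability tending to one, every target has $\Omega(d/\log^2d)$ successful blocks. We fix an $A$ with this property and (9). The rest of the proof is deterministic, for large $d$.

*Coordinates for the range of $G$.* Approximate each column of $L$ in $\ell_1$ by a vector in the range of $G$. This gives a matrix $L-\Delta$ with columns in that range, where the rows of $\Delta$ satisfy $\sum_i\|\Delta_i\|\le re$. Put

$$b_i=a_i-\Delta_i/\beta,\qquad b(w)=\sum_iw_ib_i.$$

Then $\sum_i\|b_i-a_i\|\le re/\beta=o(d)$. By (9), $L-\Delta$ has rank $r$, so its range equals that of $G$. Thus $G^Tw=0$ if and only if $b(w)=0$, and in that case $L^Tw=\Delta^Tw$.

By (1), there are a unit vector $x$ and a point $w^0\in Q_G$ such that $f(w):=w^T\Delta x$ has $f(w^0)=e$. Note that $|f(w)-f(w')|\le re\|w-w'\|_\infty$.

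For each target, select the successful block with the smallest $\sum_i\|\Delta_i\|$. Let $\mathcal B$ be the union of the selected blocks. Then

$$|\mathcal B|=O(\log^2d),\qquad\sum_{i\in\mathcal B}\|\Delta_i\|\le\frac{Ce\log^3d}{d}.\tag{10}$$

Let $F=\{i\notin\mathcal B:\|b_i\|\le2\rho\}$. If $\|b_i\|>2\rho$, then either $\|a_i\|>\rho$ or $\|b_i\|\le2\|b_i-a_i\|$. So (9) implies

$$\sum_{i\notin F}\|b_i\|\le2\eta d,\qquad\sum_{i\in F}|b_i^Tx'|\ge\frac d4\ \text{ for all unit }x'.\tag{11}$$

The second sum is the support function of $\{b(v):v\in Q,\ \operatorname{supp}v\subseteq F\}$. This convex set therefore contains the ball of radius $d/4$.

*A correction step.* Suppose $w\in Q$ and $0<\|b(w)\|\le d/8$. Put $t=8\|b(w)\|/d$. By (11), some $v\in Q$ supported on $F$ has

$$b(v)=-(1/t-1)\,b(w)-\sum_{i\notin F}w_ib_i.$$

Replace $w_F$ by $(1-t)w_F+tv_F$. The new point lies in $Q_G$. Only coordinates in $F$ have moved, each by at most $16\|b(w)\|/d$.

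*Construction of $w$.* Start from $w^0$, and use the convention $\operatorname{sign}0=1$.

1. Set $w_i=0$ on $\mathcal B$ and $w_i=\operatorname{sign}(\Delta x)_i$ outside $F\cup\mathcal B$. By (10), $f$ drops by at most $o(1)e$. By (11), $\|b(w)\|\le4\eta d$. Apply the correction step, which lowers $f$ by at most $64\eta re=e/4$.

2. Maximize $f$ over $w_F\in[-1,1]^F$ subject to $b(w)=0$, keeping the other coordinates fixed. At an optimal vertex, at most $r$ coordinates in $F$ are fractional. Move them to $\operatorname{sign}(\Delta x)_i$. This does not lower $f$, and now $\|b(w)\|\le4r\rho$.

3. By signed binary expansion, some sum of all the targets with signs $\pm$ lies within $Cd^{-6}$ of $-b(w)$. Fill each selected block with its successful sign vector, multiplied by the sign of its target. Now $w\in\{\pm1\}^d$. By (10), $\|b(w)\|\le C\zeta$, and $f$ has dropped by at most $o(1)e$.

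4. Since $\zeta=O(1)$, the correction step applies again. It moves each coordinate by at most $16C\zeta/d$, and lowers $f$ by at most $o(1)e$.

The final $w$ lies in $Q_G$ and has $\sum_i(1-w_i^2)\le32C\zeta$. It also has $\|L^Tw\|\ge f(w)\ge(\frac34-o(1))e\ge e/2$. $\blacksquare$

## VI. Arbitrary Covariance Matrices

We now drop the factor model. Define the $k$-factor residual

$$\mathsf{FA}_k(K)=\min\big\{\operatorname{tr}\Psi:\ \Psi\text{ diagonal},\ L\in\mathbb R^{d\times k},\ 0\preceq K-LL^T\preceq\Psi\big\}.$$

This is the least total variance of independent noise that covers what $k$ factors leave unexplained. If $\Psi$ were required to be a multiple of the identity, PCA would solve this problem.

**Theorem 4.** *Let $K\succ0$, $0<\epsilon<1/7$ and $k=\lfloor2r\epsilon^{-3}\log(6/\epsilon)\rfloor$. For every clipped architecture,*

$$\Big(\frac2\pi-4\epsilon\Big)\mathsf{FA}_k(K)\ \le\ \min_G\max_{w\in Q_G}w^TKw\ \le\ \min_G\mathcal W(G)^2\ \le\ \mathsf{FA}_r(K).$$

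*The constant $2/\pi$ cannot be increased for any $k$ independent of $K$ and $d$.*

*Proof.* The last two inequalities follow from Lemma 1. The first takes two steps:

- (a) We construct a feasible $\Psi$ by maximizing a regularized determinant.
- (b) From the same construction, we obtain a Gaussian vector that is far in $\ell_1$ from any given $r$-dimensional subspace.

(a) Put $N=2r\epsilon^{-2}\log(6/\epsilon)$. We may assume $N<d$, since otherwise $\mathsf{FA}_k(K)=0$. For $\theta>0$, let $M$ maximize

$$\log\det\big(\theta I+K^{1/2}MK^{1/2}\big)$$

over correlation matrices, that is, over $M\succeq0$ with unit diagonal. By strict concavity and compactness, $M$ is unique and continuous in $\theta$. Write

$$B=K^{1/2}MK^{1/2},\qquad R=\theta(\theta I+B)^{-1},\qquad H=K^{1/2}RK^{1/2}.$$

The matrix $B$ is bounded uniformly in $\theta$, so $R\to I$ as $\theta\to\infty$. Comparison with $M=I$ gives $\det(\theta I+B)\ge\det K$, so $R\to0$ as $\theta\to0$. We can therefore fix $\theta$ with $\operatorname{tr}(I-R)=N$.

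By first-order optimality, $M$ maximizes $\operatorname{tr}(HM')$ over correlation matrices $M'$. This semidefinite program and its dual are strictly feasible. Hence there is a diagonal $\Psi\succeq H$ with

$$\Psi M^{1/2}=HM^{1/2},\qquad\tau:=\operatorname{tr}\Psi=\operatorname{tr}(RB)=\theta N.\tag{12}$$

At most $N/\epsilon$ eigenvalues of $I-R$ exceed $\epsilon$. Let $\Pi$ project onto their eigenvectors. Then $\Pi$ has rank at most $k$, and $R\succeq(1-\epsilon)(I-\Pi)$. It follows that

$$0\preceq K-K^{1/2}\Pi K^{1/2}\preceq\frac{\Psi}{1-\epsilon},\qquad\text{so}\qquad\tau\ge(1-\epsilon)\,\mathsf{FA}_k(K).\tag{13}$$

(b) Fix $G$. Let $z=\Psi M^{1/2}g$ with $g\sim\mathcal N(0,I_d)$, and put $\ell(z)=\min_u\|z-Gu\|_1$. By (12),

$$\mathbb E\,z^TK^{-1}z=\operatorname{tr}(R^2B)\le\tau.$$

So (1) and the Cauchy–Schwarz inequality give

$$\mathbb E\,\ell(z)\le\sqrt\tau\,\max_{w\in Q_G}\sqrt{w^TKw}.\tag{14}$$

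We now bound $\mathbb E\,\ell(z)$ from below. The matrix $M^{1/2}\Psi M^{1/2}=M^{1/2}HM^{1/2}$ has the same eigenvalues as $RB$, and these are at most $\theta$. Thus, for every $h\in\mathbb R^d$,

$$\|\Psi M^{1/2}h\|_1\le\sqrt\tau\,\|\Psi^{1/2}M^{1/2}h\|\le\frac{\tau}{\sqrt N}\|h\|.\tag{15}$$

Each $z_i$ is $\mathcal N(0,\Psi_{ii}^2)$. By symmetry, $\mathbb E\|z-s\|_1\ge\mathbb E\|z\|_1=\sqrt{2/\pi}\,\tau$ for every fixed $s$.

Take an $\epsilon\tau$-net $\mathcal S$, in the $\ell_1$ norm, of $\{s\in\operatorname{range}G:\|s\|_1\le2\tau\}$. The volume bound allows $|\mathcal S|\le(5/\epsilon)^r$. Treating points inside and outside this ball separately gives

$$\ell(z)\ge\min\Big\{\min_{s\in\mathcal S}\|z-s\|_1-\epsilon\tau,\ \ 2\tau-\|z\|_1\Big\}.$$

The right side is a minimum of at most $(6/\epsilon)^r$ functions of $g$. Each has mean at least $(\sqrt{2/\pi}-\epsilon)\tau$, and each is $\tau/\sqrt N$-Lipschitz by (15). Gaussian concentration and the sub-Gaussian maximal inequality give

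$$\mathbb E\,\ell(z)\ge\Big(\sqrt{2/\pi}-\epsilon-\sqrt{2r\log(6/\epsilon)/N}\Big)\tau=\big(\sqrt{2/\pi}-2\epsilon\big)\tau.$$

Combining this with (13) and (14) proves the first inequality, because $(\sqrt{2/\pi}-2\epsilon)^2(1-\epsilon)\ge2/\pi-4\epsilon$.

For sharpness, we use the tightness of the $\pi/2$ theorem [13]. For every $\eta>0$, there are $K_0\succeq0$ and a correlation matrix $M_0$ with

$$\max_{w\in Q}w^TK_0w<(2/\pi+\eta)\operatorname{tr}(K_0M_0).$$

A small perturbation makes $K_0\succ0$. Let $K$ and $M$ be direct sums of $n$ copies of $K_0$ and $M_0$. By (4),

$$\mathcal W(0)^2\le(2/\pi+\eta)\,n\operatorname{tr}(K_0M_0).$$

On the other hand, every pair $(L,\Psi)$ feasible for $\mathsf{FA}_k(K)$ satisfies

$$\operatorname{tr}\Psi\ge\operatorname{tr}\big(M(K-LL^T)\big)\ge n\operatorname{tr}(K_0M_0)-k\|M_0\|\|K_0\|.$$

Letting $n\to\infty$ completes the proof. $\blacksquare$

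## VII. Discussion

Theorems 2 and 3 identify the range of the generator. When the factors are strong, its scale is identified too. At an optimum, (3) and Theorem 2 give

$$\big|\|G^Tw\|-\|L^Tw\|\big|\le2\sqrt{\operatorname{tr}\Psi}\qquad\text{for all }w\in Q.$$

In the setting of Theorem 3, suppose $\beta^2d\to\infty$, and write $G=(L-\Delta)T$ with $\Delta$ as in Section V-A. For each unit $x$, (11) supplies $w\in Q$ with $b(w)=dx/4$. The display then gives $\|T^Tx\|=1+O(1/(\beta\sqrt d))$. Hence $\|GG^T-LL^T\|=o(\|LL^T\|)$. For weaker factors we make no claim about scale.

Our results concern global optima of the population loss, for fully connected networks without normalization layers. Inequality (6) also controls approximate optima, but we do not show that gradient training finds them. Nor do we propose WGAN-WC as a replacement for [10], [11], which recover incoherent loadings exactly from the population covariance. The point is that clipping alone produces nearly the same subspace.

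## VIII. Conclusion

In the linear Gaussian setting, the shape of the weight constraint decides what a GAN learns. Euclidean constraints make PCA optimal. Entrywise clipping leads to factor analysis, at every depth and width. Three questions remain open: (1) how many samples WGAN-WC needs to reach the accuracy of Theorem 3; (2) whether the lower bound in Theorem 3(ii) persists for deep discriminators; (3) whether alternating gradient training converges to the factor subspace.
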